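# Optimal Switching-Delay Error Bounds from Lyapunov Certificates with Convex Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kido, Sedwards and Hasuo bound the error that *switching delays* cause in an incrementally stable switched system. Their bound uses four data of a smooth Lyapunov certificate: a lower bound $\alpha$, a decay rate $\kappa$, a ratio $\mu$ between modes, and a bound $\nu$ on intermode derivatives. For convex $\alpha$, we determine the best bound that these data imply over all dimensions and numbers of modes. It is given by a shortest-path distance between switching signals, and the matching examples are built from Markov shift registers. Two thresholds follow for the switching period $\tau$. For a common Lyapunov function with quadratic $\alpha$ and $\kappa\tau\le\log 2$, the known bound is exactly optimal if and only if the delay bound is at most $\tau/2$. For multiple Lyapunov functions, the delay-free dwell-time condition $\mu<e^{\kappa\tau}$ gives a finite bound for all delay bounds below $\tau$. When this condition fails, the optimal bound does not vanish with the delay, and it is finite if and only if an explicit series converges.

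## 1. Introduction

**Switching Delays.** A mode change sent over a network takes effect late. Suppose that the controller acts with period $\tau$ and that each delay is at most $\delta_0<\tau$. Using approximate bisimulation, Kido et al. (2018) showed that the delayed and delay-free trajectories stay within distance

$$\varepsilon_{\rm KSH}=\alpha^{-1}\!\left(\frac{\nu\delta_0}{1-\mu e^{-\kappa(\tau-\delta_0)}}\right),\qquad\text{provided that }\tau-\delta_0>\frac{\log\mu}{\kappa}.\tag{1}$$

Here $(\alpha,\kappa,\mu,\nu)$ are the data of a family of incremental Lyapunov functions (§3). In their synthesis workflow the safe region is shrunk by $\varepsilon_{\rm KSH}$, so any slack in (1) costs admissible controllers.

We ask how much slack there is. Let $\varepsilon^*$ be the least bound that is valid for every system with the given data. An upper bound on $\varepsilon^*$ below (1) is a better theorem from the same hypotheses. A lower bound limits every argument that uses only those hypotheses.

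**Chains of Switching Signals.** The proof of (1) compares two trajectories directly. One can also pass through intermediate switching signals, which need not be periodic, and add up the errors. We call the best resulting estimate the *chain distance*.

Our main result is that nothing better is possible. We assume that $\alpha$ is convex and that $\alpha(s)=O(s^2)$ at zero; smoothness of the certificate forces the latter. Then, for any two signals, there are systems whose error is arbitrarily close to the chain distance (Thm. 4.5).

**Two Thresholds.** Estimating the chain distance gives the following picture, under the same assumptions on $\alpha$.

| Regime | Optimal bound |
|---|---|
| $\mu=1$, $\alpha(s)=cs^2$, $\kappa\tau\le\log2$ | $\varepsilon^*=\varepsilon_{\rm KSH}$ if and only if $\delta_0\le\tau/2$ |
| $\mu<e^{\kappa\tau}$ | $\varepsilon^*<\infty$ for all $\delta_0<\tau$, and $\varepsilon^*/\varepsilon_{\rm KSH}\to1$ as $\delta_0\to0$ |
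| $\mu\ge e^{\kappa\tau}$ | $2e^{-\kappa\tau}\Gamma\le\varepsilon^*\le2\Gamma$ for all $0<\delta_0<\tau$ |

The constant $\Gamma$ depends only on $\alpha,\kappa,\nu$. It is finite exactly when

$$\alpha^{-1}(1)+\alpha^{-1}(1/e)+\alpha^{-1}(1/e^{e})+\alpha^{-1}(1/e^{e^{e}})+\cdots<\infty .$$

This holds for every power function $\alpha$. For such certificates, dwell time is needed to guarantee small errors, but not to guarantee bounded errors.

**Contributions.** We characterize the optimal bound for convex $\alpha$, construct examples that approach it, and locate the two thresholds above. The examples have smooth vector fields and smooth certificates on all of $\mathbb R^n$. Their dimension is unbounded, and in the last regime so is their number of modes. The bound (1) depends on neither.

The longer proofs are in the appendices.

## 2. Switched Systems

A *switched system* consists of a finite set $P$ of modes and locally Lipschitz vector fields $f_p$ $(p\in P)$ on $\mathbb R^n$, whose solutions exist for all positive times. The Euclidean norm is written $\|\cdot\|$.

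Let $\mathcal S_T$ be the set of right-continuous, piecewise constant signals $[0,T)\to P$ with finitely many switching times. We write $\mathbf x(T,x,\mathbf p)$ for the state reached from $x$ under $\mathbf p\in\mathcal S_T$.

**Definition 2.1 (delayed pair).** Let $0<\delta_0<\tau$. Take modes $q_0,q_1,\dots$ and delays $d_j\in[0,\delta_0]$ with $d_0=0$. Let $\mathbf q$ equal $q_j$ on $[j\tau,(j+1)\tau)$, and let $\mathbf p$ equal $q_j$ on $[j\tau+d_j,(j+1)\tau+d_{j+1})$. The restriction of $(\mathbf p,\mathbf q)$ to any interval $[0,T)$ is a *delayed pair*.

## 3. Incremental Stability and Certificates

Recall that $\mathcal K_\infty$ is the class of increasing homeomorphisms of $[0,\infty)$. Throughout we fix $\alpha\in\mathcal K_\infty$, $\kappa,\nu>0$ and $\mu\ge1$. We put

$$\gamma:=\alpha^{-1},\qquad L_{p,q}V(x,y):=\frac{\partial V}{\partial x}(x,y)f_p(x)+\frac{\partial V}{\partial y}(x,y)f_q(y).$$

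**Definition 3.1 (certificate).** A switched system is *certified* if there are smooth functions $V_q$ $(q\in P)$ and some $\overline\alpha\in\mathcal K_\infty$ such that, on $\mathbb R^n\times\mathbb R^n$ and for all $q$ and all $p\ne q$,

$$\alpha(\|x-y\|)\le V_q(x,y)\le\overline\alpha(\|x-y\|),\tag{2}$$

$$L_{q,q}V_q\le-\kappa V_q,\qquad L_{p,q}V_q\le\nu,\qquad V_p\le\mu V_q.\tag{3}$$

These are the hypotheses of Kido et al. (2018, Thm. 6.3) without the dwell-time condition. For $\mu=1$ all $V_q$ coincide, and we obtain the hypotheses of their Thm. 5.5 on common Lyapunov functions.

**Definition 3.2 (optimal bound).** We let $\varepsilon^*$ be the supremum of $\|\mathbf x(T,x,\mathbf p)-\mathbf x(T,x,\mathbf q)\|$ over all certified systems, initial states $x$, horizons $T$ and delayed pairs $(\mathbf p,\mathbf q)$.

Our lower bounds use the following assumption.

**Assumption 3.3.** The function $\alpha$ is convex, and $\alpha(s)=O(s^2)$ as $s\to0$.

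**Remark 3.4.** A smooth nonnegative function vanishes to second order at its zeros. Hence no certified system exists unless $\alpha(s)=O(s^2)$, and convexity is the only real restriction. It makes $\gamma$ concave and subadditive, with $\gamma(cw)\ge c\gamma(w)$ for $0\le c\le1$ and $\gamma(cw)\le c\gamma(w)$ for $c\ge1$.

## 4. The Chain Distance

**Definition 4.1 (direct cost).** Let $\mathbf p,\mathbf q\in\mathcal S_T$. For $s\in[0,T)$, let $N(s)$ be the number of switching times of $\mathbf q$ in $(s,T)$, and let $A(s)$ be the measure of $\{\mathbf p=\mathbf q\}\cap(s,T)$. We define

$$G(s):=\mu^{N(s)}e^{-\kappa A(s)},\qquad W(\mathbf p,\mathbf q):=\nu\int_{\{\mathbf p\ne\mathbf q\}}G(s)\,ds.$$

Equivalently, $W(\mathbf p,\mathbf q)=w(T^-)$ for the *comparison solution* $w$. It starts at $w(0)=0$, obeys $\dot w=-\kappa w$ where the signals agree and $\dot w=\nu$ where they disagree, and is multiplied by $\mu$ when $\mathbf q$ switches.

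**Definition 4.2 (chain distance).** A *chain* from $\mathbf p$ to $\mathbf q$ is a finite sequence $\mathbf p=\mathbf r_0,\dots,\mathbf r_K=\mathbf q$ in $\mathcal S_T$. Its $i$-th link has *cost*

$$w_i=\min\{W(\mathbf r_{i-1},\mathbf r_i),\,W(\mathbf r_i,\mathbf r_{i-1})\},$$

and the chain has *length* $\sum_i\gamma(w_i)$. The infimum of these lengths is a pseudometric, which we write $D(\mathbf p,\mathbf q)$.

**Lemma 4.3.** *Every certified system satisfies $\|\mathbf x(T,x,\mathbf p)-\mathbf x(T,x,\mathbf q)\|\le D(\mathbf p,\mathbf q)$.*

*Proof.* By (3), the function $t\mapsto V_{\mathbf q(t)}(\mathbf x(t,x,\mathbf p),\mathbf x(t,x,\mathbf q))$ stays below the comparison solution. By (2), the distance at time $T$ is at most $\gamma(W(\mathbf p,\mathbf q))$. Apply this to each link of a chain and use the triangle inequality. ∎

The converse is the technical core of the paper. It is proved in Appendix A.

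**Lemma 4.4 (realization).** *Under Assumption 3.3, let $|P|\ge2$, $\mathbf p,\mathbf q\in\mathcal S_T$ and $\varepsilon>0$. There are a certified system with mode set $P$ and a state $x$ such that*

$$\|\mathbf x(T,x,\mathbf p)-\mathbf x(T,x,\mathbf q)\|\ge D(\mathbf p,\mathbf q)-\varepsilon.$$

*The vector fields are smooth and globally Lipschitz, and the system is incrementally exponentially stable under arbitrary switching.*

The two lemmas together give our main theorem.

**Theorem 4.5.** *Under Assumption 3.3, for all $\mathbf p,\mathbf q\in\mathcal S_T$,*

$$\sup\|\mathbf x(T,x,\mathbf p)-\mathbf x(T,x,\mathbf q)\|=D(\mathbf p,\mathbf q),$$

*where the supremum is over all certified systems with mode set $P$, of any dimension, and all $x$. Consequently $\varepsilon^*$ is the supremum of $D$ over all mode sets and delayed pairs.* ∎

**Remark 4.6.** Certificates used in practice are often only Lipschitz, and are checked on a compact region. In that sense the lower bound holds for every convex $\alpha$, including $\alpha(s)=s$. The examples are then affine systems on an invariant polytope, where (2) holds and the differential inequalities hold in integrated form. See the end of Appendix A.

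## 5. Optimal Bounds for Delays I: Common Lyapunov Functions

In this section $\mu=1$. Then $W(\mathbf p,\mathbf q)$ depends only on the set $F=\{\mathbf p\neq\mathbf q\}$ and increases with it, so we write $W(F)$. Subsets of $[0,T)$ are understood to be finite unions of half-open intervals.

**Lemma 5.1.** *The distance $D(\mathbf p,\mathbf q)$ is the infimum of $\sum_i\gamma(W(F_i))$ over the finite partitions $(F_i)$ of $\{\mathbf p\ne\mathbf q\}$.*

*Proof.* A partition yields a chain, by changing $\mathbf p$ into $\mathbf q$ on one part at a time. Conversely, the disagreement sets of the links of a chain cover $\{\mathbf p\ne\mathbf q\}$. Shrinking them to a partition does not increase their costs. ∎

The direct comparison behind (1) corresponds to the partition with one part. The next theorem, proved in Appendix B, says when this is optimal.

**Theorem 5.2.** *Let $\mu=1$ and $\alpha(s)=cs^2$ with $c>0$.*

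1. *If $\delta_0\le\tau/2$ and $\kappa\delta_0\le\frac12\log2$, then $\varepsilon^*=\varepsilon_{\rm KSH}$. Systems with two modes suffice for the lower bound.*
2. *If $\delta_0>\tau/2$, then $\varepsilon^*<\varepsilon_{\rm KSH}$.*

*In particular, when $\kappa\tau\le\log2$, the bound (1) is optimal if and only if $\delta_0\le\tau/2$.*

**Remark 5.3.** Part 1 is an equality at fixed positive delay. In that range, even the term $-\delta_0$ in the exponent of (1) cannot be removed.

## 6. Optimal Bounds for Delays II: Multiple Lyapunov Functions

We now allow any $\mu\ge1$ and write $\rho(d):=\mu e^{-\kappa(\tau-d)}$. The proofs for this section are in Appendix C.

The bound (1) blows up as $\rho(\delta_0)\uparrow1$. The optimal bound does not, because a delay can be introduced in several installments.

**Theorem 6.1.** *Let $\mu<e^{\kappa\tau}$.*

1. *For every $\delta_0<\tau$ and every integer $K\ge1$ with $\rho(\delta_0/K)<1$,*
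$$\varepsilon^*\le K\,\gamma\!\left(\max\{1,\rho(\delta_0)\}\,\frac{\nu\delta_0/K}{1-\rho(\delta_0/K)}\right).$$
2. *Under Assumption 3.3, $\varepsilon^*/\varepsilon_{\rm KSH}\to1$ as $\delta_0\to0$. Systems with two modes suffice for the lower bound.*

All large $K$ qualify in part 1, and $K=1$ gives (1).

When $\mu\ge e^{\kappa\tau}$, we use chains that pass through a constant signal.

**Definition 6.2.** For $a>0$, let

$$\Gamma(a):=\inf_{0=a_0<\dots<a_K=a}\ \sum_{i=0}^{K-1}\gamma\big(\nu(a_{i+1}-a_i)e^{-\kappa a_i}\big),\qquad\Gamma:=\sup_{a>0}\Gamma(a)\in(0,\infty].$$

**Theorem 6.3.** *Let $t_0=1$ and $t_{j+1}=e^{t_j}$.*

1. *For every $\mu\ge1$ we have $\varepsilon^*\le2\Gamma$.*
2. *Under Assumption 3.3, if $\mu\ge e^{\kappa\tau}$, then $\varepsilon^*\ge2e^{-\kappa\tau}\Gamma$ for every $\delta_0\in(0,\tau)$.*
3. *For convex $\alpha$, we have $\Gamma<\infty$ if and only if $\sum_j\gamma(1/t_j)<\infty$.*

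**Remark 6.4.** Both cases of part 3 occur under Assumption 3.3. The series converges for power functions. It diverges for the piecewise linear $\gamma$ with $\gamma(1/t_j)=1/j$ for all large $j$, extended linearly to the right. This $\gamma$ is concave and exceeds $\sqrt w$ near zero. For such data no finite bound exists when $\mu\ge e^{\kappa\tau}$, however small the delays are.

## 7. Example

**Certificate Data.** For the boost DC-DC converter, Kido et al. (2018) use a Lipschitz certificate with $\alpha(s)=s$, $\kappa=0.014$, $\mu=1$ and $\nu=0.41$. With $\tau=0.5$ and $\delta_0=\tau/1000$, they obtain $\varepsilon_{\rm KSH}\approx0.029418$.

**Analysis.** We have $W(F)\ge\nu\int_Fe^{-\kappa(T-s)}ds$, and the ratio of the two sides tends to $1$ uniformly on short intervals. Lem. 5.1 therefore gives

$$D(\mathbf p,\mathbf q)=\nu\int_{\{\mathbf p\ne\mathbf q\}}e^{-\kappa(T-s)}\,ds.$$

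Alternate two modes, delay each switch by $\delta_0$, and let $T=k\tau+\delta_0$ with $k\to\infty$. Then $D$ tends to

$$\frac\nu\kappa\cdot\frac{1-e^{-\kappa\delta_0}}{1-e^{-\kappa\tau}}\approx0.029388.$$

By Rem. 4.6, affine systems with the same data approach this error. These data thus leave at most about $0.1\%$ room for improvement. A substantially better bound for the converter needs further information about it.

## 8. Related Work

The closest work is Kido et al. (2018), which builds on the Lyapunov conditions of Girard et al. (2010). Our direct cost $W$ extends their comparison argument to arbitrary pairs of signals. Kido et al. (2017) bound the Skorokhod distance in the same setting, and Kader et al. (2018) construct symbolic models under uncertain sampling periods. These works give sufficient conditions and upper bounds. We are not aware of an earlier characterization of the optimal bound.

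Delayed signals have average dwell time $\tau$, so the condition $\mu<e^{\kappa\tau}$ is the one suggested by Hespanha and Morse (1999). Converse Lyapunov theorems for average dwell time are proved by Della Rossa and Tanwani (2024). Both papers concern stability along one signal. Here two signals are compared, and the certificate gives no decay while they disagree.

Several of our tools are classical. Forming a pseudometric from chains appears in Frink (1937). Finite-dimensional approximation of functionals of signals is familiar from Boyd and Chua (1985), although we need an approximation that preserves an exact inequality for all pairs of signals. Our certificate is a form of the available storage of Willems (1972), smoothed in the spirit of Lin et al. (1996).

## 9. Conclusions and Future Work

For convex $\alpha$, the comparison argument of Kido et al. becomes optimal once it is closed under the triangle inequality. This turns questions about all certified systems into questions about switching signals, and it yields the thresholds of §§5–6.

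We have not determined the optimal bound in a fixed dimension, for a prescribed $\overline\alpha$, or for nonconvex $\alpha$. Our certificates are not quadratic forms, even when $\alpha$ is quadratic. The corresponding problem for the Skorokhod distance is also left open.

## Appendix A. Realizing the Chain Distance

We first build an affine system on a simplex. We then extend it to the whole space and construct its certificate.

**Lemma A.1 (shift register).** *Let $\alpha$ be convex, $|P|\ge2$, $\mathbf p^0,\mathbf q^0\in\mathcal S_T$ and $\varepsilon>0$. There are a Euclidean space $(Z,|\cdot|)$, a number $\lambda>2\kappa$, affine $\frac12$-Lipschitz maps $S_p:Z\to Z$, a polytope $C$ invariant under*

$$\dot z=\lambda(S_pz-z),\tag{4}$$

*and a linear functional $\ell$ with $|\ell(z)|\le|z|$, such that the following hold.*

- *(a) For all $z\in C$, $t>0$ and $\mathbf p,\mathbf q\in\mathcal S_t$, we have $|\ell(\mathbf x(t,z,\mathbf p)-\mathbf x(t,z,\mathbf q))|\le\gamma(W(\mathbf p,\mathbf q))$.*
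- *(b) For some $z\in C$, we have $\ell(\mathbf x(T,z,\mathbf p^0)-\mathbf x(T,z,\mathbf q^0))\ge D(\mathbf p^0,\mathbf q^0)-\varepsilon$.*

*Proof.* For a large integer $J$, put $h=T/J$ and $\lambda=\kappa/(1-e^{-\kappa h})$. Then $\lambda h\ge1$, and $\lambda h\to1$ as $J\to\infty$. In particular $\lambda>2\kappa$ for large $J$.

A register holds a word $u\in P^J$. At each tick of a Poisson clock of rate $\lambda$, the word becomes $(p,u_1,\dots,u_{J-1})$, where $p$ is the current mode. Let $S_p$ be the linear map of $\mathbb R^{P^J}$ induced by this update. The distribution of the word then obeys (4) on the probability simplex $C$.

Let $\mathbf s_u\in\mathcal S_T$ equal $u_k$ on $[T-kh,T-(k-1)h)$, and define

$$\ell(z):=\frac1{\lambda h}\sum_uz_u\,D(\mathbf s_u,\mathbf q^0).$$

*Property (a).* Run two registers under $\mathbf p$ and $\mathbf q$, with the same clock and the same initial word drawn from $z$. Let $u,v$ be their contents at time $t$. By Def. 4.1,

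$$W(\mathbf s_u,\mathbf s_v)=\nu h\sum_{k:\,u_k\ne v_k}\mu^{\#\{j<k:\,v_j\ne v_{j+1}\}}\,e^{-\kappa h\,\#\{j<k:\,u_j=v_j\}}.$$

If $u_k\ne v_k$, these letters were written at a tick $s\in\{\mathbf p\ne\mathbf q\}$, and the letters with $j<k$ were written at the later ticks. Let $N$ and $A$ refer to $(\mathbf p,\mathbf q)$. The first count is at most $N(s)$. The second equals the number $X(s)$ of ticks in $\{\mathbf p=\mathbf q\}\cap(s,t)$.

For fixed $s$, the variable $X(s)$ is Poisson with mean $\lambda A(s)$. Our choice of $\lambda$ gives

$$\mathbb E\,e^{-\kappa hX(s)}=e^{-\lambda A(s)(1-e^{-\kappa h})}=e^{-\kappa A(s)}.$$

The ticks in $\{\mathbf p\ne\mathbf q\}$ have rate $\lambda$ and are independent of those in $\{\mathbf p=\mathbf q\}$. Summing over them, we get $\mathbb E\,W(\mathbf s_u,\mathbf s_v)\le\lambda h\,W(\mathbf p,\mathbf q)$. The triangle inequality for $D$ and Jensen's inequality now give

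$$\big|\mathbb E\,D(\mathbf s_u,\mathbf q^0)-\mathbb E\,D(\mathbf s_v,\mathbf q^0)\big|\le\mathbb E\,\gamma(W(\mathbf s_u,\mathbf s_v))\le\gamma(\lambda h\,W(\mathbf p,\mathbf q))\le\lambda h\,\gamma(W(\mathbf p,\mathbf q)).$$

This is (a).

*Property (b).* Start from any word and let $u$ be the content at time $T$ under $\mathbf p^0$. Fix a continuity point $s\in(0,T)$ of $\mathbf p^0$, and let $k$ index the cell containing $s$.

Extend the clock to negative times. The $k$-th last tick before $T$ has mean $T-k/\lambda\to s$ and variance $k/\lambda^2\to0$ as $J\to\infty$. Hence $\Pr[\mathbf s_u(s)\ne\mathbf p^0(s)]\to0$.

Since $\mathbf p^0$ has a fixed number of switches, dominated convergence gives $\mathbb E\,W(\mathbf s_u,\mathbf p^0)\to0$. Jensen's inequality then gives $\mathbb E\,D(\mathbf s_u,\mathbf p^0)\to0$. Thus the value of $\ell$ at time $T$ tends to $D(\mathbf p^0,\mathbf q^0)$. Under $\mathbf q^0$ it tends to $0$ in the same way. This proves (b) for large $J$.

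*The norm.* Let $Z$ be the subspace of vectors with coordinate sum zero. Any product of $J$ maps $S_p$ vanishes on $Z$. For $c>0$, define a Euclidean norm on $Z$ by

$$|z|^2:=c\sum_{k=0}^{J-1}4^k\sum_{p_1,\dots,p_k\in P}\|S_{p_1}\cdots S_{p_k}z\|^2.$$

Then $|S_pz|\le|z|/2$, and $|\ell(z)|\le|z|$ if $c$ is large. Finally, translate $C$ into $Z$, which makes the maps $S_p$ affine. ∎

A global certificate needs a version of (a) for initial states outside $C$.

**Lemma A.2 (extension).** *There is $B>0$ such that, for every $\sigma>0$, the vector fields (4) on $C$ extend to smooth, globally Lipschitz fields $f_p$ on $Z$ with*

$$\langle z-z',f_p(z)-f_p(z')\rangle\le-\tfrac\lambda2|z-z'|^2,\qquad|f_p(z)-f_q(z)|\le B.\tag{5}$$

*Moreover, whenever $|z-z'|\le\sigma$ and $\mathbf p,\mathbf q\in\mathcal S_t$,*

$$|\ell(\mathbf x(t,z,\mathbf p)-\mathbf x(t,z',\mathbf q))|\le\gamma(W(\mathbf p,\mathbf q))+5\sigma.\tag{6}$$

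*Proof.* By smoothly saturating each orthonormal coordinate, choose a smooth, bounded, $1$-Lipschitz map $\varphi:Z\to Z$ that is the identity on $C$. Let $B>0$ bound $\lambda|S_p\varphi-S_q\varphi|$ for all $p,q$.

Let $O=\{z:\operatorname{dist}(z,C)\ge\sigma\}$. Every point outside $C$ is missed by some closed ball containing $C$. Fix one ball containing $C$, and apply compactness to its intersection with $O$. We obtain finitely many balls containing $C$, with centers $c_i$ and radii $r_i>0$, whose intersection misses $O$.

Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to $1$ on $[1,\infty)$. Put

$$\Pi(z):=\sum_i\chi(|z-c_i|-r_i)\,(z-c_i).$$

This smooth map vanishes on $C$. Its Jacobian is bounded, symmetric, and at least $\sum_i\chi(|z-c_i|-r_i)$ times the identity. This sum is positive on $O$ and at least $1$ far away, so it is at least some $b>0$ on $O$. Define

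$$f_p(z):=\lambda\big(S_p\varphi(z)-z\big)-\frac{B}{b\sigma}\Pi(z).$$

Then (5) holds.

For (6), first consider two trajectories from the same point, and let $r$ be their distance. As long as the segment joining them lies in $O$, we have $\dot r\le B-(B/\sigma)r$, and so $r\le\sigma$. If this lasts until time $t$, their $\ell$-values differ by at most $\sigma$.

Otherwise there is a time $t'\le t$ at which both are within $2\sigma$ of one point of $C$. By (5), each then stays within $2\sigma$ of the trajectory started at that point under its own signal. Restricting the signals to $[t',t)$ does not increase $W$. By Lem. A.1(a), the $\ell$-values differ by at most $\gamma(W(\mathbf p,\mathbf q))+4\sigma$.

By (5) again, moving one initial state by at most $\sigma$ adds at most $\sigma$. ∎

*Proof of Lem. 4.4.* Apply Lem. A.1 to the given pair of signals, and fix $\theta\in(0,1)$. We choose $\sigma,\eta>0$ so that the system of Lem. A.2 is certified for the Euclidean norm

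$$\|z\|:=\big(\theta^2\ell(z)^2+\eta^2|z|^2\big)^{1/2}.$$

By Lem. A.1(b), its error is at least $\theta(D-\varepsilon)$. Since $\theta$ and $\varepsilon$ are arbitrary, this suffices. Incremental exponential stability follows from (5). Below we write $r=|z-z'|$.

*Step 1: a radial term.* Put $R=2B/\lambda$ and $c=(1-\theta)\nu/(2B)$. Since $\alpha(r)=O(r^2)$, there is $a\in(0,1)$ such that

$$H_0(r):=c\big(\sqrt{r^2+a^2}-a\big)\ge\frac{cr^2}{3a}\ge\alpha(r)\qquad(0\le r\le a).$$

Let $H_1$ be the convolution of the convex function $r\mapsto\alpha\big(2(R+1)(r-R-\frac12)_+\big)$ with an even mollifier of radius $\frac12$. It is smooth and convex, and it vanishes for $r\le R$. By Jensen's inequality, $H_1\ge\alpha$ on $[R+1,\infty)$.

Put $H=H_0+H_1$. Then $H(|z-z'|)$ is smooth, $H'\le c$ on $[0,R]$, and $rH'(r)\ge H(r)$. By (5), for $p\ne q$,

$$L_{q,q}H\le-\tfrac\lambda2H,\qquad L_{p,q}H\le H'(r)\big(B-\tfrac\lambda2r\big)\le\tfrac12(1-\theta)\nu.\tag{7}$$

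The function $H$ does not depend on $\sigma$. Choose $\sigma$ so that $\alpha(s+6\sigma)\le\alpha(s)+H(a)/2$ for all $s\in[0,R+1]$. Set $\eta=\min\{1-\theta,\sigma/(R+1)\}$ and

$$\psi(z,z'):=\alpha\big(\min\{(|\ell(z-z')|-5\sigma)_+,\,R+1\}\big).$$

The function $\psi$ is globally Lipschitz. We claim that

$$\alpha(\|z-z'\|)\le\begin{cases}\theta\psi(z,z')+H(r)/2&\text{if }a\le r\le R+1,\\ H(r)&\text{otherwise.}\end{cases}\tag{8}$$

The second case holds because $\|z-z'\|\le r$. In the first case, put $s=(|\ell(z-z')|-5\sigma)_+\le R+1$. Then $\|z-z'\|\le\theta s+6\sigma$ and $\alpha(\theta s)\le\theta\alpha(s)$, which gives (8).

*Step 2: a storage term.* For $\mathbf p,\mathbf q\in\mathcal S_t$, let $G_q=G(0)$ if $\mathbf q(0)=q$, and $G_q=\mu G(0)$ otherwise. For $t=0$, put $G_q=1$ and $W=0$. Define

$$U_q(z,z'):=\sup_{t\ge0,\ \mathbf p,\mathbf q\in\mathcal S_t}\frac{\psi\big(\mathbf x(t,z,\mathbf p),\mathbf x(t,z',\mathbf q)\big)-W(\mathbf p,\mathbf q)}{G_q}.$$

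Taking $t=0$ shows that $U_q\ge\psi\ge0$. By (6), $U_q=0$ where $r\le\sigma$.

The flows contract at rate $\lambda/2>\kappa$, and $G_q\ge e^{-\kappa t}$. Hence the quotients share a Lipschitz constant, and $U_q$ is finite and globally Lipschitz. Only nonnegative quotients matter, and $G_q\le\mu G_p$, so $U_p\le\mu U_q$.

Prefixing both signals with mode $q$ for a time $h$ leaves $W$ unchanged and multiplies $G_q$ by $e^{-\kappa h}$. Prefixing them with modes $p\ne q$ and $q$, respectively, leaves $G_q$ unchanged and adds $\nu hG_q$ to $W$. Therefore

$$U_q(\mathbf x(h,z,q),\mathbf x(h,z',q))\le e^{-\kappa h}U_q(z,z'),$$

$$U_q(\mathbf x(h,z,p),\mathbf x(h,z',q))\le U_q(z,z')+\nu h.$$

By Rademacher's theorem, $L_{q,q}U_q\le-\kappa U_q$ and $L_{p,q}U_q\le\nu$ almost everywhere.

*Step 3: smoothing.* Let $\tilde U_q$ be the convolution of $U_q$ with a nonnegative mollifier of radius $\zeta\le\sigma/4$, the same for all $q$. Then $0\le\tilde U_p\le\mu\tilde U_q$. Both $\tilde U_q$ and its gradient vanish where $r\le\sigma/2$.

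Since $U_q$ and the vector fields are globally Lipschitz, there is $M$, independent of $\zeta$, such that

$$\tilde U_q\ge\psi-M\zeta,\qquad L_{q,q}\tilde U_q\le-\kappa\tilde U_q+M\zeta\,\mathbf 1_{\{r>\sigma/2\}},\qquad L_{p,q}\tilde U_q\le\nu+M\zeta.$$

Choose $\zeta$ with

$$M\zeta\le\min\big\{\tfrac12H(a),\ (\tfrac\lambda2-\kappa)H(\tfrac\sigma2),\ \tfrac12(1-\theta)\nu\big\},$$

and set $V_q:=\theta\tilde U_q+H(r)$. Then (7) gives the differential inequalities in (3), and $V_p\le\mu V_q$ because $\mu\ge1$. The lower bound in (2) follows from (8). The upper bound holds because $\tilde U_q$ is Lipschitz and vanishes on the diagonal, and the two norms are equivalent. ∎

*Proof of Rem. 4.6.* Use (4) on $C$, and carry out Step 2 with $\psi=\alpha(|\ell(z-z')|)$. By Lem. A.1(a), $U_q$ vanishes on the diagonal. The functions $V_q=\theta U_q+cr$ are Lipschitz and satisfy (3) in integrated form. Since $\alpha$ is Lipschitz on bounded intervals, for small $\eta$ we have $\alpha(\|z-z'\|)\le\theta\psi+cr\le V_q$ on $C\times C$. ∎

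## Appendix B. Proof of Thm. 5.2

By rescaling, we may assume $\kappa=\nu=c=1$. Let $E=\bigcup_{j\in\mathbb Z}[j\tau,j\tau+\delta_0)$. Let $\bar w$ be the positive $\tau$-periodic solution of $\dot{\bar w}=1$ on $E$ and $\dot{\bar w}=-\bar w$ off $E$. Its maximum is

$$w_*=\frac{\delta_0}{1-e^{-(\tau-\delta_0)}}=\varepsilon_{\rm KSH}^2.$$

*Part 1.* The hypotheses give $w_*\le\delta_0/(1-e^{-\delta_0})\le e^{\delta_0/2}$, and hence

$$w_*<2,\qquad w_*^2e^{\delta_0}\le2.\tag{9}$$

We show that $\sqrt W$ is subadditive on subsets of $E\cap[0,T)$. Let $F$ be the disjoint union of such subsets $F_1$ and $F_2$. Let $w,w_1,w_2$ solve the comparison equations for $F,F_1,F_2$, with initial values $2\zeta,\zeta,\zeta$, where $0<2\zeta\le\bar w(0)$. Then $0<w\le\bar w\le w_*$. Put

$$Y:=\frac{w-w_1-w_2}{2\sqrt{w_1w_2}}.$$

It suffices to prove $Y\le1$ and then let $\zeta\to0$.

We have $Y(0)=0$, and $\dot Y=0$ off $F$. On $F_1$,

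$$\dot Y=\frac12\sqrt{\frac{w_2}{w_1}}+\frac Y2\Big(1-\frac1{w_1}\Big),$$

and the symmetric formula holds on $F_2$. In particular $Y\ge0$.

Suppose that $2Y^2\ge w$. Since $w-w_1\ge2Y\sqrt{w_1w_2}$, we get $Y(1/w_1-1/w)\ge\sqrt{w_2/w_1}$, and likewise with the indices exchanged. So, wherever $2Y^2\ge w$,

$$\dot Y\le\frac Y2\Big(1-\frac1w\Big)\ \text{ on }F,\qquad\frac d{dt}\log(Y^2w)\le\begin{cases}1&\text{on }F,\\-1&\text{off }F.\end{cases}\tag{10}$$

Now let $t$ be any time with $Y(t)>1$. By (9), $2Y(t)^2>w(t)$. Let $s<t$ be the last earlier time with $2Y^2=w$. The gaps of $E$ are at least as long as its intervals. Thus the time spent in $F$ during $[s,t]$ exceeds the time spent outside $F$ by at most $\delta_0$. By (9) and (10),

$$Y(t)^2w(t)\le\tfrac12w(s)^2e^{\delta_0}\le1,$$

so $w(t)<1$. By (10), $\dot Y\le0$ wherever $Y>1$. Therefore $Y$ never exceeds $1$.

Lem. 5.1 now gives $D=\sqrt W$ for all delayed pairs. Alternate two modes, delay each switch by $\delta_0$, and take $T=k\tau+\delta_0$. Then $W=w_*(1-e^{-k(\tau-\delta_0)})\to w_*$ as $k\to\infty$. Since $W\le w_*$ for every delayed pair, Thm. 4.5 gives $\varepsilon^*=\sqrt{w_*}$.

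*Part 2.* The disagreement set of a delayed pair lies in $E\cap[0,T)$. Split it at time $T-k\tau$. By periodicity of $\bar w$, the later part has cost at most $w_*(1-e^{-k(\tau-\delta_0)})$. The earlier part has cost at most $w_*e^{-k\tau}$. By Lem. 4.3 and Lem. 5.1,

$$\varepsilon^*\le\sqrt{w_*}\,\Big(1-\tfrac12e^{-k(\tau-\delta_0)}+e^{-k\tau/2}\Big).$$

When $\tau-\delta_0<\tau/2$, the last factor is less than $1$ for large $k$. ∎

## Appendix C. Proofs for §6

*Proof of Thm. 6.1.*

*Part 1.* Put $d=\delta_0/K$ and $b=\nu d/(1-\rho(d))$. Given a delayed pair, let $\mathbf r_i$ be the signal with delays $\min\{d_j,id\}$, for $0\le i\le K$. The signals $\mathbf r_{i+1}$ and $\mathbf r_i$ disagree only within the windows $I_j=[j\tau+id,j\tau+(i+1)d)$.

Between the end of $I_{j-1}$ and the start of $I_j$ they agree for time $\tau-d$. In that closed interval $\mathbf r_i$ switches at most once, and at least $\tau-\delta_0$ after its beginning. It has no switches outside these intervals.

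Suppose that the comparison solution for $(\mathbf r_{i+1},\mathbf r_i)$ is at most $b$ at the end of $I_{j-1}$. It is then at most $\max\{1,\rho(\delta_0)\}b$ until $I_j$ starts, and at most $\rho(d)b+\nu d=b$ throughout $I_j$. By induction, every link costs at most $\max\{1,\rho(\delta_0)\}b$. Apply Lem. 4.3.

*Part 2.* Fix $k\ge1$ and $s_0\in(0,\tau)$, and let $T=k\tau+s_0$. Let $\mathbf q$ alternate two modes, and let $\mathbf p$ delay each switch by $\delta_0$. Since $D(\mathbf p,\mathbf q)\le\varepsilon_{\rm KSH}$, we need only consider chains of length at most $2\varepsilon_{\rm KSH}$.

The link costs of such a chain satisfy $\gamma(\sum_iw_i)\le2\varepsilon_{\rm KSH}$, and this tends to $0$ with $\delta_0$. Also $G\ge e^{-\kappa T}$. So for small $\delta_0$, every signal in the chain differs from $\mathbf q$ on a set of measure less than $s_0-\delta_0$.

Each such signal therefore takes the value $q_j$ somewhere in $[j\tau+\delta_0,j\tau+s_0)$, for every $j\le k$. It switches at least $k-j$ times after $j\tau+\delta_0$. On the window $[j\tau,j\tau+\delta_0)$, every link thus has $G\ge e^{-\kappa s_0}\rho(0)^{k-j}$, in either order.

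The disagreement sets of the links cover these windows for $1\le j\le k$. By subadditivity of $\gamma$,

$$D(\mathbf p,\mathbf q)\ge\gamma\Big(\nu\delta_0e^{-\kappa s_0}\frac{1-\rho(0)^k}{1-\rho(0)}\Big).$$

Thm. 4.5 and concavity give $\liminf_{\delta_0\to0}\varepsilon^*/\varepsilon_{\rm KSH}\ge e^{-\kappa s_0}(1-\rho(0)^k)$. Let $k\to\infty$ and $s_0\to0$, and recall that $\varepsilon^*\le\varepsilon_{\rm KSH}$. ∎

*Proof of Thm. 6.3.*

*Part 1.* Fix a mode and take $0=a_0<\dots<a_K=T$. Given any signal, let $\mathbf r_i$ be obtained by overwriting it with that mode on $[T-a_i,T)$. Then

$$W(\mathbf r_i,\mathbf r_{i+1})\le\nu(a_{i+1}-a_i)e^{-\kappa a_i}.$$

Every signal is thus within chain distance $\Gamma(T)$ of the same constant signal. Apply Lem. 4.3.

*Part 2.* Fix $a>0$ and a large $k$ with $k\delta_0>2a$. Take $T=(k+1)\tau$, $P=\{0,\dots,k\}$ and $q_j=j$, and let $\mathbf p$ delay each switch of $\mathbf q$ by $\delta_0$. Let $m(\mathbf r,\mathbf r')$ be the measure of $\{\mathbf r\ne\mathbf r'\}\cap[\delta_0,T)$. This is a pseudometric, and $m(\mathbf p,\mathbf q)=k\delta_0$.

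Let $\mathbf b\in\{\mathbf p,\mathbf q\}$. For any pair $(\mathbf r,\mathbf r')$, put $M=\min\{m(\mathbf b,\mathbf r),m(\mathbf b,\mathbf r')\}$. We claim that this pair satisfies

$$A(s)\le M+\tau(N(s)+1)\qquad(s\ge\delta_0).$$

Indeed, the times in $(s,T)$ with $\mathbf r=\mathbf r'\ne\mathbf b$ have measure at most $M$. The signal $\mathbf r'$ has $N(s)+1$ constant pieces there. Each agrees with $\mathbf b$ for time at most $\tau$, because $\mathbf b$ spends at most $\tau$ in each mode after time $\delta_0$.

Since $\mu\ge e^{\kappa\tau}$, the claim gives

$$W(\mathbf r,\mathbf r')\ge e^{-\kappa\tau}\,\nu\,m(\mathbf r,\mathbf r')\,e^{-\kappa M}.\tag{11}$$

The right-hand side is symmetric in $\mathbf r$ and $\mathbf r'$.

Consider a chain $\mathbf r_0,\dots,\mathbf r_K$ from $\mathbf p$ to $\mathbf q$. Let $i$ be the first index with $m(\mathbf p,\mathbf r_i)\ge a$, and let $j$ be the last index with $m(\mathbf q,\mathbf r_j)\ge a$.

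If $i>j$, then $m(\mathbf p,\mathbf r_j)<a$ and $m(\mathbf q,\mathbf r_{j+1})<a$. By (11), the link between these two signals costs at least $\nu e^{-\kappa(\tau+a)}(k\delta_0-2a)$. For large $k$, this link alone has length greater than $2\Gamma(a)$.

If $i\le j$, list the successive record values of $\min\{a,m(\mathbf p,\mathbf r_l)\}$, for $l\le i$, as $0=a_0<a_1<\dots<a_n=a$. The link that raises the record from $a_h$ to $a_{h+1}$ has $M\le a_h$ and $m\ge a_{h+1}-a_h$. By (11) and concavity, the first $i$ links have total length at least $e^{-\kappa\tau}\Gamma(a)$. The same argument, run backward with $\mathbf b=\mathbf q$, applies to the links after $\mathbf r_j$.

In both cases the chain has length at least $2e^{-\kappa\tau}\Gamma(a)$. Apply Thm. 4.5 and take the supremum over $a$.

*Part 3.* By rescaling and Rem. 3.4, finiteness of $\Gamma$ does not depend on $\kappa$ or $\nu$. Take both to be $1$.

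The points $0,2t_0,2t_1,\dots$, truncated at $a$, show that

$$\Gamma\le\gamma(2)+\sum_{j\ge0}\gamma\big(2t_{j+1}e^{-2t_j}\big)\le\gamma(2)+2\sum_{j\ge1}\gamma(1/t_j).$$

Conversely, suppose that $\Gamma<\infty$. For any $a$, choose a subdivision whose sum in Def. 6.2 is at most $\Gamma+1$. With $b=\alpha(\Gamma+1)$, each of its steps satisfies $a_{i+1}\le a_i+be^{a_i}$.

Choose $j_0$, independent of $a$, such that $t_j+bt_{j+1}\le t_{j+2}-1$ for all $j\ge j_0$. Let $j\ge j_0$ and $t_{j+2}\le a$. The first subdivision point at or above $t_j$ is at most $t_{j+2}-1$. Hence the steps that start in $[t_j,t_{j+2})$ have total length at least $1$. By subadditivity, they contribute at least $\gamma(e^{-t_{j+2}})=\gamma(1/t_{j+3})$ to the sum.

Each step is counted for at most two values of $j$. Letting $a\to\infty$, we obtain $\sum_{j\ge j_0}\gamma(1/t_{j+3})\le2(\Gamma+1)$. ∎
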